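# Direct proofs for the variational composition of a monotone operator and for elliptic operators with singular coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives short proofs of three theorems of Pennanen, Revalski and Théra. The main one says that, in reflexive Banach spaces, the variational composition of a maximal monotone operator with a continuous linear mapping equals the closure of the pointwise composition whenever that closure is maximal monotone. We deduce it from an explicit distance estimate, without extracting weak limits. The identity behind the estimate also yields their chain rule for convex subdifferentials, without Mosco convergence. Their formula for the subdifferential of a quadratic energy with locally integrable, symmetric positive semidefinite coefficients is obtained by expanding a square.

*Keywords:* Maximal monotone operator; Variational composition; Yosida regularization; Chain rule; Quadratic form

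## 1. Introduction

Let $X$ and $U$ be real reflexive Banach spaces, with duals $X^*$ and $U^*$, and let $A:X\to U$ be linear and continuous. A mapping $T:U\rightrightarrows U^*$ is *monotone* if

$$\langle u-v,u^*-v^*\rangle\ge 0\quad\text{whenever } u^*\in T(u),\ v^*\in T(v),$$

and *maximal monotone* if, in addition, no monotone mapping has a strictly larger graph. The model case is the subdifferential $\partial f$ of a proper lower semicontinuous convex function $f$, where $u^*\in\partial f(u)$ means that $f(v)\ge f(u)+\langle v-u,u^*\rangle$ for all $v$.

Passing from $T$ to $A^*TA$ preserves monotonicity but can destroy maximality. Following the work of Attouch, Baillon and Théra [1] on sums, Pennanen, Revalski and Théra [7] therefore introduced the *variational composition* $(A^*TA)_v$. It is the graphical lower limit of $A^*T_\lambda A$ as $\lambda\searrow0$, where $T_\lambda$ is the Yosida regularization of the maximal monotone mapping $T$. Their main general result [7, Theorem 3.1] is that

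$$(A^*TA)_v=\overline{A^*TA}\quad\text{if }\overline{A^*TA}\text{ is maximal monotone},$$

where the bar denotes the norm closure of the graph. They also proved a chain rule without constraint qualification [7, Theorem 4.1], and used it to compute the subdifferential of an elliptic energy with singular coefficients [7, Theorem 6.1]. Our aim is to prove all three statements, at full strength, by simpler means.

The proof of the comparison theorem in [7] starts from the resolvent criterion for graphical convergence. It bounds the resolvents, extracts a weak cluster point, identifies that point by maximality, and recovers strong convergence from the Kadec–Klee property. García and Lassonde [5, Theorem 5.2] later showed that $(A^*TA)_v$ always extends $A^*TA$, which gives a second proof. They rewrite the composition as a sum with a normal cone in a product space, introduce a one-sided variational sum, and invoke García's theorem [4] that the variational sum extends the pointwise sum.

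The proof below solves one equation and applies the monotonicity of $T$ once to its solution. This places $(x,A^*u^*)$ within $\frac12\sqrt\lambda\,\|u^*\|$ of the graph of $A^*T_\lambda A$, in each coordinate, whenever $u^*\in T(Ax)$. No weak limit, resolvent criterion, Kadec–Klee property or theorem on variational sums is needed. The individual devices are known, and their sources are given where they are used.

Section 2 contains the definitions and the classical facts that we quote. The comparison theorem is proved in Section 3 and the chain rule in Section 4. Section 5 treats the elliptic energy and is independent of the other sections.

## 2. Preliminaries

We assume that the norms of $X$, $U$ and their duals are strictly convex. This covers the setting of [7], where they are taken to be locally uniformly rotund. For $E=X$ or $E=U$, the duality mapping $J_E:E\to E^*$ is then a single-valued bijection, characterized by

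$$\langle e,J_E(e)\rangle=\|e\|^2=\|J_E(e)\|^2 .$$

The *Yosida regularization* of $T:U\rightrightarrows U^*$ is $T_\lambda=(T^{-1}+\lambda J_U^{-1})^{-1}$, for $\lambda>0$. Thus

$$v^*\in T_\lambda(u)\iff v^*\in T\big(u-\lambda J_U^{-1}(v^*)\big).\tag{1}$$

The following classical facts are all that we quote from the theory of monotone operators. For (a) and (b), see [2], [8, Proposition 1] and [11, Chapter 32]. For (c), see [9].

**Theorem 2.1.**

(a) *If $T:U\rightrightarrows U^*$ is maximal monotone, then $T_\lambda$ is single valued, everywhere defined, monotone and norm-to-weak continuous.*

(b) *If $B:X\to X^*$ is everywhere defined, monotone and norm-to-weak continuous, then $B+J_X$ is onto.*

(c) *The subdifferential of a proper lower semicontinuous convex function on a Banach space is maximal monotone.*

We identify mappings with their graphs. Let $\{C_\lambda\}_{\lambda>0}$ be nonempty subsets of $X\times X^*$. A point belongs to $\text{g-}\liminf C_\lambda$ if, for every sequence $\lambda_n\searrow0$, it is a norm limit of points $p_n\in C_{\lambda_n}$. It belongs to $\text{g-}\limsup C_\lambda$ if this holds for some such sequence. When the two sets agree, they are denoted by $\text{g-}\lim C_\lambda$.

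**Definition 2.1** ([7])**.** For a maximal monotone $T:U\rightrightarrows U^*$, the *variational composition* is

$$(A^*TA)_v=\text{g-}\liminf_{\lambda\searrow0}A^*T_\lambda A .$$

A standard observation reduces the computation of this limit to one inclusion.

**Lemma 2.1.** *Let the $C_\lambda$ be nonempty and monotone, and let $S\subset\text{g-}\liminf C_\lambda$. If $\overline S$ is maximal monotone, then $\text{g-}\lim C_\lambda=\overline S$.*

**Proof.** The lower limit consists of the points $p$ with $\operatorname{dist}(p,C_\lambda)\to0$. It is closed because distance functions are 1-Lipschitz, so it contains $\overline S$.

Let $(y,y^*)$ be a limit of points of $C_{\lambda_n}$ for some $\lambda_n\searrow0$. Every $(x,x^*)\in\overline S$ is a limit of points of the same monotone sets, so $\langle y-x,y^*-x^*\rangle\ge0$. Maximality gives $(y,y^*)\in\overline S$. Hence the upper limit is contained in $\overline S$. $\square$

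The closure of a monotone set is monotone, so $\overline S=S$ if $S$ itself is maximal monotone.

## 3. The pointwise composition and its regularizations

To approximate a given pair $(x,x^*)$, we center the duality mapping at $x$. The resulting equation (4) is the one used in [5, Proposition 3.2] to describe lower limits.

**Lemma 3.1.** *Let $T:U\rightrightarrows U^*$ be maximal monotone, $(x,x^*)\in X\times X^*$ and $\lambda>0$. There exist $(x_\lambda,x_\lambda^*)\in A^*T_\lambda A$ and $(v_\lambda,v_\lambda^*)\in T$ such that*

$$\|x_\lambda^*-x^*\|=\|x_\lambda-x\|\tag{2}$$

*and*

$$\|x_\lambda-x\|^2+\frac1\lambda\|Ax_\lambda-v_\lambda\|^2=\langle x_\lambda-x,x^*\rangle+\langle Ax-v_\lambda,v_\lambda^*\rangle.\tag{3}$$

**Proof.** By Theorem 2.1(a), we may apply Theorem 2.1(b) to $B(h)=A^*T_\lambda(Ax+Ah)$. This gives a point $x_\lambda$ with

$$A^*T_\lambda(Ax_\lambda)+J_X(x_\lambda-x)=x^*.\tag{4}$$

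Put

$$v_\lambda^*=T_\lambda(Ax_\lambda),\qquad x_\lambda^*=A^*v_\lambda^*,\qquad v_\lambda=Ax_\lambda-\lambda J_U^{-1}(v_\lambda^*).$$

Then $(v_\lambda,v_\lambda^*)\in T$ by (1), and (2) follows from (4). The defining property of the duality mappings gives

$$\|x_\lambda-x\|^2=\langle x_\lambda-x,x^*-A^*v_\lambda^*\rangle,\qquad \frac1\lambda\|Ax_\lambda-v_\lambda\|^2=\langle Ax_\lambda-v_\lambda,v_\lambda^*\rangle .$$

Adding these equalities yields (3). $\square$

Part (b) of the next statement contains [7, Theorem 3.1].

**Theorem 3.1.** *Let $A:X\to U$ be linear and continuous, and let $T:U\rightrightarrows U^*$ be maximal monotone.*

(a) *If $u^*\in T(Ax)$, then for every $\lambda>0$ there is $(x_\lambda,x_\lambda^*)\in A^*T_\lambda A$ with*

$$\|x_\lambda-x\|=\|x_\lambda^*-A^*u^*\|\le\frac{\sqrt\lambda}{2}\,\|u^*\|.\tag{5}$$

*In particular, $A^*TA\subset(A^*TA)_v$.*

(b) *If $\overline{A^*TA}$ is maximal monotone, then*

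$$(A^*TA)_v=\text{g-}\lim_{\lambda\searrow0}A^*T_\lambda A=\overline{A^*TA}.$$

**Proof.** Apply Lemma 3.1 with $x^*=A^*u^*$. Since $T$ is monotone, $\langle Ax-v_\lambda,v_\lambda^*\rangle\le\langle Ax-v_\lambda,u^*\rangle$. Hence (3) gives

$$\|x_\lambda-x\|^2+\frac1\lambda\|Ax_\lambda-v_\lambda\|^2\le\langle Ax_\lambda-v_\lambda,u^*\rangle\le\frac1\lambda\|Ax_\lambda-v_\lambda\|^2+\frac\lambda4\|u^*\|^2 .$$

Cancelling the common term and using (2) proves (a). Part (b) follows from Lemma 2.1 with $S=A^*TA$. $\square$

**Corollary 3.1.** *If $T$ and $A^*TA$ are maximal monotone, then $(A^*TA)_v=A^*TA$.*

The inclusion in (a) is due to García and Lassonde [5]. The error term $\frac\lambda4\|u^*\|^2$ already occurs in [7, Lemma 3.1]. There it is applied to a resolvent equation whose data are unrelated to the test point $(x,x^*)$, so the limit of the solutions has still to be identified. In (4) the data are the test point itself, and the error term bounds the distance directly.

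The use of surjectivity to turn approximate monotonicity into a nearby point of a graph is familiar from the Brøndsted–Rockafellar property of enlargements; see Burachik and Svaiter [3]. We know García's theorem on sums from the abstract of [4] and from its use in [5]. We have not compared its proof with ours, and claim no priority for the analogue of (5) for sums.

The constant in (5) cannot be lowered. Given $\lambda>0$, take $X=U=\mathbb R$, $T=\{0\}\times\mathbb R$ and $Ax=\sqrt\lambda\,x$. Then $A^*T_\lambda A$ is the identity, and every point of its graph differs from $(0,\sqrt\lambda\,u^*)$ by at least $\frac12\sqrt\lambda\,|u^*|$ in some coordinate.

## 4. The chain rule without Mosco convergence

When $T=\partial f$, the last term of (3) can be estimated by the subgradient inequality instead of monotonicity. This leads to [7, Theorem 4.1].

**Theorem 4.1.** *Let $A:X\to U$ be linear and continuous, and let $f:U\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $\operatorname{dom}(f\circ A)\ne\emptyset$. Then*

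$$\partial(f\circ A)=(A^*\partial fA)_v=\text{g-}\lim_{\lambda\searrow0}A^*(\partial f)_\lambda A .$$

**Proof.** Both $\partial f$ and $\partial(f\circ A)$ are maximal monotone by Theorem 2.1(c). Let $x^*\in\partial(f\circ A)(x)$, so that $f(Ax)$ is finite. Apply Lemma 3.1 to $T=\partial f$, and write

$$r_\lambda=\|x_\lambda-x\|,\qquad s_\lambda=\|Ax_\lambda-v_\lambda\|.$$

By (2) and Lemma 2.1, it suffices to show that $r_\lambda\to0$. Since $v_\lambda^*\in\partial f(v_\lambda)$, identity (3) gives

$$r_\lambda^2+\frac{s_\lambda^2}{\lambda}\le\langle x_\lambda-x,x^*\rangle+f(Ax)-f(v_\lambda).\tag{6}$$

The function $f$ has a continuous affine minorant, and $\|v_\lambda\|\le\|Ax\|+\|A\|r_\lambda+s_\lambda$. So the right side of (6) is at most $c(1+r_\lambda+s_\lambda)$, with $c$ independent of $\lambda$. It follows first that $r_\lambda$ and $s_\lambda$ are bounded for $\lambda\le1$, and then that $s_\lambda\to0$.

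By reflexivity, we can choose $\lambda_n\searrow0$ such that $r_{\lambda_n}\to r:=\limsup_{\lambda\searrow0}r_\lambda$ and $x_{\lambda_n}$ converges weakly to some $z$. Then $v_{\lambda_n}\to Az$ weakly. Since $f$ is weakly lower semicontinuous, (6) yields

$$r^2\le\langle z-x,x^*\rangle+f(Ax)-f(Az)\le0,$$

where the last inequality holds because $x^*\in\partial(f\circ A)(x)$. $\square$

The proof in [7] quotes the differentiability of Moreau envelopes, the Mosco convergence of increasing sequences, and Attouch's theorem on the convergence of subdifferentials. Here these are replaced by the usual compactness argument for a quadratic penalty. For the corresponding result on sums see [1, Theorem 7.2], and for related sequential rules see Thibault [10].

## 5. Elliptic energies with locally integrable coefficients

Let $\Omega\subset\mathbb R^N$ be any open set, and let $Q:\Omega\to\mathbb R^{N\times N}$ be measurable, with symmetric positive semidefinite values almost everywhere. Define

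$$g(u)=\frac12\int_\Omega\nabla u\cdot Q\nabla u\in[0,+\infty],\qquad u\in H_0^1(\Omega).$$

Since $C_c^\infty(\Omega)$ is dense in $H_0^1(\Omega)$, an element of the dual $H^{-1}(\Omega)$ is determined by the distribution it induces. Divergences are taken in the sense of distributions. The following is [7, Theorem 6.1].

**Theorem 5.1.** *Suppose that $Q\in L^1_{\rm loc}(\Omega;\mathbb R^{N\times N})$. Then $C_c^\infty(\Omega)\subset\operatorname{dom}g$, and $Q\nabla u\in L^1_{\rm loc}(\Omega;\mathbb R^N)$ for each $u\in\operatorname{dom}g$. The set $\partial g(u)$ is nonempty if and only if $u\in\operatorname{dom}g$, $\operatorname{div}(Q\nabla u)\in H^{-1}(\Omega)$ and*

$$\langle w,-\operatorname{div}(Q\nabla u)\rangle=\int_\Omega\nabla w\cdot Q\nabla u\qquad\forall w\in\operatorname{dom}g.\tag{7}$$

*In that case $\partial g(u)=\{-\operatorname{div}(Q\nabla u)\}$.*

**Proof.** The gradient of a test function is bounded and has compact support, so $C_c^\infty(\Omega)\subset\operatorname{dom}g$. Expanding $(\xi\pm\eta)\cdot Q(\xi\pm\eta)\ge0$ gives, almost everywhere,

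$$2|\xi\cdot Q\eta|\le\xi\cdot Q\xi+\eta\cdot Q\eta\qquad\forall\xi,\eta\in\mathbb R^N.$$

Let $u,w\in\operatorname{dom}g$ and take $\eta=\nabla u$. With $\xi$ the $i$th coordinate vector, we get $2|(Q\nabla u)_i|\le Q_{ii}+\nabla u\cdot Q\nabla u$, so $Q\nabla u$ is locally integrable. With $\xi=\nabla w$, we see that $\nabla w\cdot Q\nabla u$ is integrable. Therefore $\operatorname{dom}g$ is a linear space, and for all $t\in\mathbb R$ and $u^*\in H^{-1}(\Omega)$,

$$g(u+tw)-g(u)-t\langle w,u^*\rangle=t\left(\int_\Omega\nabla w\cdot Q\nabla u-\langle w,u^*\rangle\right)+t^2g(w).\tag{8}$$

Since $g=+\infty$ outside this linear space, $u^*\in\partial g(u)$ means that $u\in\operatorname{dom}g$ and that (8) is nonnegative for all $w\in\operatorname{dom}g$ and $t\in\mathbb R$. A polynomial $bt+ct^2$ with $c\ge0$ is nonnegative on $\mathbb R$ exactly when $b=0$. Thus

$$u^*\in\partial g(u)\iff u\in\operatorname{dom}g\ \text{ and }\ \langle w,u^*\rangle=\int_\Omega\nabla w\cdot Q\nabla u\quad\forall w\in\operatorname{dom}g.\tag{9}$$

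If $u^*\in\partial g(u)$, taking $w\in C_c^\infty(\Omega)$ in (9) shows that $u^*=-\operatorname{div}(Q\nabla u)$. This distribution therefore lies in $H^{-1}(\Omega)$, and (9) becomes (7). Conversely, if $u$ satisfies the three stated conditions, then (9) shows that $-\operatorname{div}(Q\nabla u)\in\partial g(u)$. $\square$

Equivalence (9) is the classical first variation of a quadratic form. It is also the relation by which an operator is associated with a form; see Kato [6, Chapter VI]. It makes unnecessary the regularization of $Q$, the convergence of resolvents and the appeal to Vitali's theorem in [7].

The link with the variational composition can be recovered afterwards. The function $f(p)=\frac12\int_\Omega p\cdot Qp$ on $L^2(\Omega;\mathbb R^N)$ is convex, vanishes at $0$, and is lower semicontinuous by Fatou's lemma. Since $g=f\circ\nabla$, Theorem 4.1 shows that the operator described in Theorem 5.1 is $(\nabla^*\partial f\,\nabla)_v$.
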